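# Removable irregularities in optimal control problems with geometric mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We consider optimal control problems with a mixed constraint $R(x,u,t)\in C$, where $C$ is an arbitrary closed set. In [1], a maximum principle is stated in which regularity is required only at the optimal control and only for almost every $t$. A polynomial example shows that this is not enough, and we determine what must be added. Suppose that the constraint is regular, with a fixed modulus, within distance $\delta(t)$ of the optimal process, and that the set of feasible controls has a concave modulus of continuity $\omega$ in $x$. For convex endpoint sets, the maximum principle holds for all such problems if and only if $\liminf_{r\to0}\omega(r)\operatorname{meas}\{\delta<r\}/r=0$. If $\omega(r)=r^\alpha$, $0<\alpha<1$, and $\delta$ is the distance to a closed null set, this means that the set has zero lower $\alpha$-dimensional Minkowski content. If all closed endpoint sets are allowed, there is a counterexample whenever $\omega$ is not Lipschitz and $\operatorname{ess\,inf}\delta=0$.*

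**Key words:** *Optimal Control, Mixed Constraints, Weak Regularity, Minkowski Content*

## 1. Problem statement and basic definitions

On a fixed interval $T=[t_1,t_2]$ we study the problem

$$
\begin{cases}
\varphi(p)+\int_{t_1}^{t_2}f_0(x,u,t)\,dt\to\min,\\
\dot x=f(x,u,t),\\
R(x,u,t)\in C,\\
p=(x(t_1),x(t_2))\in K.
\end{cases}\tag{1}
$$

The state $x$ lies in $\mathbb R^n$, controls $u:T\to\mathbb R^m$ are measurable and essentially bounded, and the sets $C$ and $K$ are closed. The data satisfy the assumptions of [1]. Namely, $\varphi$ is of class $C^1$, and $f,f_0,R$ are of class $C^1$ in $(x,u)$ and measurable in $t$. On bounded sets, these three maps and their derivatives in $(x,u)$ are bounded, and are continuous in $(x,u)$ uniformly in $t$.

Let $(x^*,u^*)$ be an optimal process. Missing arguments are evaluated along it. We write $N_C$ for the limiting normal cone and put

$$U(x,t)=\{u:\ R(x,u,t)\in C\},$$

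$$\operatorname{sur}(x,u,t)=\inf\{|\nu R_u(x,u,t)|:\ \nu\in N_C(R(x,u,t)),\ |\nu|=1\}.$$

The infimum of the empty set is $+\infty$; this covers infeasible points. The function $\operatorname{sur}$ is lower semicontinuous in $(x,u)$. A point $u\in U(x,t)$ is *regular* if $\operatorname{sur}(x,u,t)>0$, and such points form the set $U_{\rm reg}(x,t)$.

**Definition 1** ([1, Definition 3]) *The process is weakly regular if $\operatorname{sur}(x^*(t),u^*(t),t)\ge\varepsilon_0$ for some $\varepsilon_0>0$ and a.a. $t$.*

**Definition 2** *A measurable function $\delta$, with $0<\delta\le1$ a.e., is a regularity radius of the process if there is $\varepsilon>0$ such that, for a.a. $t$,*
$$\operatorname{sur}(x,u,t)\ge\varepsilon\quad\text{whenever }|x-x^*(t)|<\delta(t),\ |u-u^*(t)|<\delta(t).$$

A process is weakly regular exactly when it has a regularity radius. Indeed, one can take $\varepsilon=\varepsilon_0/2$ and use the distance from $(x^*(t),u^*(t))$ to the closed set $\{\operatorname{sur}\le\varepsilon\}$. Nothing in Definition 1 keeps $\delta$ away from zero. We measure its decay by

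$$\mu(r)=\operatorname{meas}\{t\in T:\ \delta(t)<r\}.$$

By a *modulus* we mean a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Definition 3** *An optimal process of a problem (1) belongs to the class $\mathcal P(\omega,\delta)$ if $\delta$ is its regularity radius and there are $c,r_0>0$ such that, for a.a. $t$ and all $x,x'$ within $r_0$ of $x^*(t)$,*
$$\operatorname{dist}(u,U(x',t))\le c\,\omega(|x-x'|)\quad\forall\,u\in U(x,t).$$

## 2. Main Results

Let $H=\langle\psi,f\rangle-\lambda f_0$. The *maximum principle* asserts that there are $\lambda\ge0$, an absolutely continuous $\psi$, a measurable bounded $\eta$ and $\kappa>0$ such that

$$\eta(t)\in\operatorname{conv}N_C(R(t))\quad\text{a.e.},\tag{2}$$
$$\dot\psi(t)=-H_x(t)+\eta(t)R_x(t)\quad\text{a.e.},\tag{3}$$
$$(\psi(t_1),-\psi(t_2))\in\lambda\varphi'(p^*)+N_K(p^*),\tag{4}$$
$$H(u,t)\le H(t)\quad\forall\,u\in U(t),\ \text{a.e.},\tag{5}$$
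$$H_u(t)=\eta(t)R_u(t)\quad\text{a.e.},\tag{6}$$
$$|\eta(t)|\le\kappa(\lambda+|\psi(t)|)\quad\text{a.e.},\tag{7}$$
$$\lambda+|\psi(t)|>0\quad\forall\,t.\tag{8}$$

Theorem 2 of [1] states these conditions, with (5) restricted to points of regularity at least $\varepsilon$, for every weakly regular optimal process. Its only further assumption is a properness Condition P), which holds for convex $C$. As worded there, the statement fails.

**Example 1** Let $T=[-1,1]$ and $K=\mathbb R^2$, and consider
$$-x(-1)+\int_{-1}^1u\,dt\to\min,\qquad\dot x=0,\qquad0\le u\le1,\qquad x\le t^2+u^2 .$$
Here $C=\mathbb R^3_-$. Every admissible arc is a constant $x\le1$. If $x>0$, then $\int u\,dt\ge\int\sqrt{(x-t^2)_+}\,dt=\pi x/2>x$. So the zero process is optimal.

For $t\ne0$ the last constraint is inactive on all of $U(t)=[0,1]$, and $\operatorname{sur}\ge1$ there. Thus the hypotheses of both Theorem 1 and Theorem 2 of [1] hold. But (2) and (3) make $\psi$ constant, while (4) gives $\psi(-1)=-\lambda$ and $\psi(1)=0$. This contradicts (8).

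To repair the statement, put
$$D(t,r)=\sup\{\operatorname{dist}(u^*(t),U(x,t)):\ |x-x^*(t)|<r\}.$$
We call $U(\cdot,t)$ lower semicontinuous at a point $(x,u)$ of its graph if $\operatorname{dist}(u,U(x',t))\to0$ as $x'\to x$.

**Condition A)** There are $r_0>0$ and $\rho\in(0,\infty]$ such that $\operatorname{ess\,sup}_tD(t,r_0)<\rho$ and, for a.a. $t$, the map $U(\cdot,t)$ is lower semicontinuous at every point of its graph with $|x-x^*(t)|<r_0$ and $|u-u^*(t)|<\rho$.

**Condition B)** For some sequence $r_k\downarrow0$, the functions $D(\cdot,r_k)/r_k$ are uniformly integrable.

**Theorem 1** *Let $C$ be closed and let $K$ be closed and convex. Suppose that the optimal process is weakly regular and satisfies Conditions A) and B). Then there are multipliers satisfying (2)–(4) and (6)–(8), with $|\eta(t)|\le|H_u(t)|/\varepsilon_0$ a.e., such that for a.a. $t$ the inequality in (5) holds on the closure of*
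$$V(t)=U_{\rm reg}(t)\cup\{u\in U(t):\ |u-u^*(t)|<\rho\}.$$

**Note 1** *Condition P) is not assumed, and one set of multipliers serves for all regular points. If $\rho=\infty$, then (5) holds in full. Condition B) concerns only one sequence of scales, and $U(\cdot,t)$ need not be Lipschitz in any tube around $x^*$.*

The next theorem shows that this cannot be improved in terms of $\omega$ and $\delta$.

**Theorem 2** *Let $\omega$ be a modulus and let $\delta$ be measurable, with $0<\delta\le1$ a.e. The maximum principle (2)–(8) holds for every process in $\mathcal P(\omega,\delta)$ with convex $K$ if and only if*
$$\liminf_{r\downarrow0}\frac{\omega(r)\,\mu(r)}{r}=0.\tag{9}$$
*If (9) fails, there is a process in this class, with $n=m=1$, $C=\mathbb R^3_-$ and $K$ a half-plane, for which no multipliers satisfy (2)–(4) and (8).*

Let $E\subset T$ be a nonempty closed null set, and let $E_r$ be its $r$-neighbourhood in $T$. Call $E$ *$\alpha$-removable* if the maximum principle holds, for convex $K$, throughout the class with $\omega(r)=r^\alpha$ and $\delta(t)=\min\{1,\operatorname{dist}(t,E)\}$. Theorem 2 gives the following at once.

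**Corollary** *For $0<\alpha<1$, the set $E$ is $\alpha$-removable if and only if its lower $\alpha$-dimensional Minkowski content vanishes, that is, $\liminf_{r\downarrow0}r^{\alpha-1}\operatorname{meas}E_r=0$.*

Finite sets are always removable. The Cantor ternary set is removable exactly for $\alpha>\log2/\log3$. The countable set $\{0,1,\frac12,\frac13,\dots\}$ is removable only for $\alpha>1/2$, so Hausdorff measure is not the relevant gauge. Example 1 has $\omega(r)=\sqrt r$ and $\mu(r)=2\sqrt r$, and lies exactly on the threshold.

In [1] the set $K$ is only closed. In that generality, no decay of $\delta$ can be allowed for any non-Lipschitz modulus.

**Theorem 3** *Let $\omega$ and $\delta$ be as in Theorem 2. Suppose that $\omega(r)/r\to\infty$ as $r\downarrow0$ and $\operatorname{ess\,inf}\delta=0$. Then there is a process in $\mathcal P(\omega,\delta)$, with closed nonconvex $K$, for which no multipliers satisfy (2)–(4) and (8).*

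## 3. Proof of Theorem 1

We replace the constraint, at scale $r$, by a smooth penalty, and then prove an alternative. Either the penalized model has approximate multipliers, or a fixed-point argument produces a better admissible process. Standard facts on measurable set-valued maps and their selections [3, Chapter 14], [4] are used without comment.

Let $\delta$ be a regularity radius with constant $\varepsilon$. Let $M$ bound $|R_x|$ for $|x-x^*(t)|\le1$, $|u-u^*(t)|\le1$, and put $L=1+M/\varepsilon$.

**Lemma 1** *The following hold for a.a. $t$.*

*(a) At a regular point $(x,u)$, every limiting normal to the graph of $U(\cdot,t)$ equals $(\nu R_x,\nu R_u)$ for some $\nu\in N_C(R(x,u,t))$. The map $U(\cdot,t)$ has the Aubin property there with any constant greater than $|R_x|/\operatorname{sur}$.*

*(b) If $u\in U(x,t)$ and each of $|x-x^*(t)|$, $|x'-x^*(t)|$, $|u-u^*(t)|$ is less than $\delta(t)/(3L)$, then $\operatorname{dist}(u,U(x',t))\le L|x-x'|$.*

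**Proof.** Part (a) is the chain rule for normal cones together with the Mordukhovich criterion [3, Theorems 6.14 and 9.40].

For (b), let $x_s=x+s(x'-x)$. Take the largest $s\in[0,1]$ for which some $u_s\in U(x_s,t)$ satisfies $|u_s-u|\le Ls|x-x'|$. It exists because the graph is closed. Since $|u_s-u^*(t)|<\delta(t)$, part (a) applies at $(x_s,u_s)$ with constant $L$. If $s<1$, it allows us to increase $s$. Hence $s=1$. ∎

A subset of $L^1$ is *decomposable* if it is closed under pasting its elements along measurable sets. We use Fryszkowski's theorem [5]: a lower semicontinuous map from a compact metric space to $L^1(T;\mathbb R^n)$, with nonempty closed decomposable values, has a continuous selection. The selection can be made to pass through any given point of the graph, by replacing one value of the map with a singleton.

**Lemma 2** *Let $\mathcal F$ be such a map on a compact metric space $S$, with values uniformly bounded in $L^\infty$. Let $g:S\to L^1$ be continuous and let $\vartheta\in C(T)$. Suppose that for every $s$ some $\gamma\in\mathcal F(s)$ satisfies*
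$$\Big|\int_{t_1}^t(\gamma-g(s))\Big|<\vartheta(t)\quad\forall\,t\in T.$$
*Then $\mathcal F$ has a continuous selection satisfying this inequality for all $s$.*

**Proof.** The inequality is open in $(s,\gamma)$ and convex in $\gamma$. By Fryszkowski's theorem and compactness, there are finitely many continuous selections $\gamma_i$ and a partition of unity $\theta_i$ such that $\sum\theta_i(s)\gamma_i(s)$ satisfies it, with a uniform margin.

Divide $T$ into $l$ equal intervals. Divide each of these into consecutive pieces with lengths proportional to $\theta_i(s)$, and use $\gamma_i(s)$ on the $i$-th piece. This gives a continuous selection of $\mathcal F$. The sets $\gamma_i(S)$ are compact in $L^1$. So, as $l\to\infty$, the primitives of this selection converge to those of $\sum\theta_i\gamma_i$, uniformly in $s$ and $t$. ∎

### Step 1. Variations

Add a state with velocity $f_0$ and free endpoints, and add its increment to $\varphi$. We may thus assume that $f_0=0$; the new component of $\psi$ is the constant $-\lambda$. Put
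$$A=f_x(t),\quad B=f_u(t),\quad L_1=1+\|A\|_\infty+L\|B\|_\infty,\quad\vartheta(t)=\theta\exp(L_1(t-t_1)),$$
where $\theta>0$ is defined by $16(1+|\varphi'(p^*)|)\vartheta(t_2)=1$.

For each ball $O\subset\mathbb R^m$ with rational centre and radius, choose a measurable selection of $V(t)\cap O$ on the set where this intersection is nonempty. For each rational interval, form the control that equals this selection where it is defined in the interval, and equals $u^*$ elsewhere. Enumerate these controls as $u_j$, and put $f_j(t)=f(x^*(t),u_j(t),t)$ for $j\ge1$. By the Lebesgue differentiation theorem, the required maximum condition follows from
$$\int_T\langle\psi,f_j-\dot x^*\rangle\,dt\le0\quad\forall j.\tag{10}$$
Let $p_1,p_2,\dots$ be dense in $K$.

Fix a large integer $N$. Let $X$ be the convex set of all $a=(v,y_1,s,\alpha,\beta)$ with $v\in L^\infty(T;\mathbb R^m)$, $y_1\in\mathbb R^n$, $s\ge0$ and $\alpha,\beta\in\mathbb R^N_+$, such that each of $\|v\|_\infty$, $|y_1|$, $s$, $\sum\alpha_j$, $\sum\beta_j$ is at most $N$. For a measurable set $G\subset T$, chosen below, define $y=y_a$ by
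$$\dot y=Ay+\mathbf 1_GBv+\sum_{j\le N}\alpha_j(f_j-\dot x^*),\qquad y(t_1)=y_1.$$
There is a number $Y$, depending on $N$ but not on $G$, such that $\|y_a\|_\infty\le Y$ on $X$. With $\pi=(y(t_1),y(t_2))$, define the linear map
$$\Phi a=\Big(\varphi'(p^*)\pi+s,\ \ \pi-\sum_{j\le N}\beta_j(p_j-p^*)\Big)\in\mathbb R^{1+2n}.$$

### Step 2. A smooth model of the constraint

Put
$$\sigma=N^{-2},\qquad Q=\frac{N+1+L(Y+2)}{\sigma},\qquad\Lambda=Q+2+L(Y+4).$$
Take $r_k$ from Condition B) with $r_k<\min\{r_0,1/N\}$, and set
$$r=r_k/\Lambda,\qquad G=\{t:\ \delta(t)\ge3Lr_k\}.$$
The index $k$ will be chosen after $N$. Note that $\operatorname{meas}(T\setminus G)\to0$ as $k\to\infty$.

For $t\in G$, let $W_t(z)=\{w:\ u^*(t)+rw\in U(x^*(t)+rz,t)\}$. Lemma 1(b) gives
$$\operatorname{dist}(w,W_t(z'))\le L|z-z'|\quad\text{if }w\in W_t(z)\text{ and }|z|,|z'|,|w|<\Lambda.\tag{11}$$
In particular, $\operatorname{dist}(0,W_t(z))\le L|z|$. For $|z|<Y+2$ and $q'\in\mathbb R^m$, define
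$$h_t(z,q')=\max\{\langle q',w\rangle-|w|^2:\ w\in W_t(z)\}.$$
This function is convex in $q'$. The maximizers are the points of $W_t(z)$ nearest to $q'/2$, so they satisfy $|w|\le|q'|+L|z|$. In the region $|q'|<Q+2$ they therefore satisfy $|w|<\Lambda-2L$, and by (11) the function $h_t$ is Lipschitz there.

At a point of differentiability in this region, the maximizer $w=\partial_{q'}h_t$ is unique. The function $\langle q',w'\rangle-|w'|^2-h_t(z',q')$ of $(z',w')$ attains its maximum over the graph of $W_t$ at $(z,w)$, so its gradient there is normal to the graph. By Lemma 1(a), there is $\nu\in N_C(R)$ such that
$$\nu R_x=-\partial_zh_t,\qquad\nu R_u=q'-2w.\tag{12}$$
Here $R$ and its derivatives are taken at $(x^*(t)+rz,\,u^*(t)+rw,\,t)$.

Fix a smooth probability density supported in the $\sigma$-ball of $\mathbb R^{n+m}$. A bar will denote the average over $(z,q')$ with respect to this density centred at $(y,q)$. Define
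$$\mathcal H_t(y,q)=\overline{h_t}+\frac\sigma2|q|^2,\qquad\ell_t(y,v)=\max_q\big(\langle q,v\rangle-\mathcal H_t(y,q)\big).$$
The function $\mathcal H_t$ is smooth, and $\partial^2_{qq}\mathcal H_t\ge\sigma I$. Let $|y|\le Y$ and $|v|\le N$. The maximizing $q$ solves $\partial_q\mathcal H_t(y,q)=v$. Since $|\partial_q\mathcal H_t(y,0)|\le1+L(Y+2)$, strong convexity gives $|q|\le Q$. Hence $\ell_t$ is smooth on this set, with second derivatives bounded uniformly in $t$, and
$$\partial_v\ell_t=q,\qquad\partial_y\ell_t=-\overline{\partial_zh_t},\qquad v=\overline w+\sigma q.\tag{13}$$
Moreover,
$$\ell_t(y,v)=\overline{\langle q-q',w\rangle+|w|^2}+\frac\sigma2|q|^2\ \ge\ \frac12\Big(\overline{|w|^2}+\sigma|q|^2-\sigma^2\Big).$$
The bound $h_t(z,q')\ge-L|z||q'|-L^2|z|^2$ also gives $\ell_t(0,0)\le3L^2\sigma$.

Put $J(a)=\int_G\ell_t(y_a(t),v(t))\,dt$. For large $N$ we have $J(0)\le1$, and
$$J(a)\le N+2\quad\Longrightarrow\quad\int_G\Big(\overline{|w|^2}+\sigma|q|^2\Big)dt\le3N.\tag{14}$$

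### Step 3. An alternative

Let $\mathbb B$ be the closed unit ball of $\mathbb R^{1+2n}$. At least one of the following holds.

**(I)** There are $a\in X$ with $J(a)\le N+2$, and $b\in\mathbb B$, such that no $d\in X$ satisfies
$$|\Phi d-b|<\tfrac14,\qquad J'(a)d<N.\tag{15}$$

**(II)** There is a continuous map $a:\mathbb B\to X$ with $|\Phi a(b)-b|\le\frac14$ and $J(a(b))\le N+2$ for all $b$.

Suppose that (I) fails. The second derivatives of $\ell_t$ are bounded, so there is a constant $c_N$ with
$$J(a+d/l)\le J(a)+J'(a)d/l+c_N/l^2$$
whenever $a$, $d$ and $a+d/l$ lie in $X$. Fix an integer $l\ge c_N$. Starting from $a_0=0$, define
$$a_{i+1}(b)=a_i(b)+d_i(b)/l,\qquad0\le i<l,$$
where $d_i:\mathbb B\to X$ is continuous and satisfies (15) at $a=a_i(b)$. Such a map exists by a partition of unity, because (15) is open in $(a,b)$ and convex in $d$.

By induction, $a_i(b)\in(i/l)X$ and $J(a_i(b))\le1+i(N+1)/l$. So the construction can be continued up to $i=l$. Since $\Phi$ is linear, the map $a_l$ satisfies (II).

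### Step 4. Case (II) is impossible for large $N$ and, given $N$, large $k$

Let $M_N$ exceed $\|u^*\|_\infty+\|D(\cdot,r_0)\|_\infty+1$ and all $\|u_j\|_\infty$, $j\le N$. For $|x-x^*(t)|<r_0$, let $F(x,t)$ be the closure of
$$\{f(x,u,t):\ u\in U(x,t),\ |u|<M_N,\ \text{and }u\text{ is regular or }|u-u^*(t)|<\rho\}.$$
By Condition A), this compact set is nonempty. The restrictions imposed on $u$ are open in the graph of $U(\cdot,t)$. Hence Condition A) and Lemma 1(a) show that $F(\cdot,t)$ is lower semicontinuous.

For a continuous arc $\tilde x$ with $\|\tilde x-x^*\|_\infty<r_0$, let $\mathcal F(\tilde x)\subset L^1$ be the set of measurable selections of $F(\tilde x(t),t)$. It is closed and decomposable. By dominated convergence, it is lower semicontinuous in $\tilde x$. Each of its elements has the form $f(\tilde x,u,t)$ with a bounded measurable $u(t)\in U(\tilde x(t),t)$.

Suppose that (II) holds. Let $b\in\mathbb B$, and let $e$ be continuous with $|e(t)|\le\vartheta(t)$. Put
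$$y=y_{a(b)},\qquad\tilde x=x^*+r(y+e).$$
Then $\|\tilde x-x^*\|_\infty<r_k$. Write $F$ for $F(\tilde x(t),t)$. We estimate the distance from $\dot x^*+r\dot y$ to $\operatorname{conv}F$, beginning with the part
$$g=\dot x^*+r(Ay+\mathbf 1_GBv).$$
Below, $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$ with $N$ fixed, uniformly in $b$ and $e$.

*Times in $G$.* For each $w$ entering the average (13), estimate (11) gives $w'\in W_t(y+e)$ with $|w'-w|\le L(|e|+\sigma)$. The control $u^*+rw'$ is regular, and
$$f(\tilde x,u^*+rw',t)=\dot x^*+r\big(A(y+e)+Bw'\big)+o(r)$$
uniformly in $t$. Averaging and using $v=\overline w+\sigma q$, we get
$$r^{-1}\operatorname{dist}(g,\operatorname{conv}F)\le L_1|e|+L_1(\sigma+\sigma|q|)+o(1).$$
By (14) and the Cauchy–Schwarz inequality, $\int_G\sigma|q|\,dt\le\sqrt{3(t_2-t_1)/N}$.

*Times outside $G$.* The point of $U(\tilde x(t),t)$ nearest to $u^*(t)$ gives
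$$r^{-1}\operatorname{dist}(g,F)=O\big(1+D(t,r_k)/r_k\big).$$
The integral of this over $T\setminus G$ is $o(1)$, by Condition B).

*The controls $u_j$.* Since $r\sum\alpha_j\le1$ and $g-\dot x^*=O(r)$, we have
$$\dot x^*+r\dot y=\Big(1-r\sum\alpha_j\Big)g+\sum r\alpha_jf_j+O(r^2),$$
where the first two terms form a convex combination. Also $f_j\in\mathcal F(x^*)$, so $\int_T\operatorname{dist}(f_j,F)\,dt=o(1)$ by lower semicontinuity.

Take $N$ large and then $k$ large. The three estimates give, for all $t$,
$$\frac1r\int_{t_1}^t\operatorname{dist}(\dot x^*+r\dot y,\operatorname{conv}F)\le L_1\int_{t_1}^t\vartheta+\frac\theta2=\vartheta(t)-\frac\theta2.$$
A bounded measurable compact-valued map and its convex hull have the same integral (Aumann's theorem). Applying this on a fine partition of $T$, we find $\gamma\in\mathcal F(\tilde x)$ such that
$$e_\gamma(t):=\frac1r\int_{t_1}^t(\gamma-\dot x^*-r\dot y)\quad\text{satisfies}\quad|e_\gamma(t)|<\vartheta(t)\quad\forall\,t.\tag{16}$$

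All the functions $e_\gamma$ have a common Lipschitz constant, which depends on $N$ and $r$. Let $\mathcal E$ be the compact convex set of functions $e$ that have this Lipschitz constant and satisfy $|e|\le\vartheta$. By Lemma 2, the function $\gamma$ in (16) can be chosen continuously in $(b,e)\in\mathbb B\times\mathcal E$.

Let $\tilde p=(\tilde x(t_1),\tilde x(t_2))$, and define
$$\widetilde\Phi(b,e)=\Big(\frac{\varphi(\tilde p)-\varphi(p^*)}r+s,\ \ \frac{\tilde p-p^*}r-\sum\beta_j(p_j-p^*)\Big).$$
The choice of $\theta$ gives $|\widetilde\Phi(b,e)-\Phi a(b)|\le\frac18+o(1)\le\frac14$. Therefore
$$(b,e)\mapsto\Big(b-\widetilde\Phi(b,e)-(\tfrac14,0),\ e_{\gamma(b,e)}\Big)$$
maps $\mathbb B\times\mathcal E$ continuously into itself. By Schauder's theorem it has a fixed point.

At this point $e=e_\gamma$, so $\dot{\tilde x}=\gamma$, and $\tilde x$ satisfies the dynamics and the mixed constraint. Also $\widetilde\Phi=(-\frac14,0)$. Hence $\varphi(\tilde p)\le\varphi(p^*)-r/4$, and
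$$\tilde p=p^*+r\sum\beta_j(p_j-p^*)\in K,$$
because $K$ is convex and $r\sum\beta_j\le1$. This contradicts optimality.

### Step 5. The multipliers

For every large $N$, fix $k$ as in Step 4. Then (I) holds for some $a$ and $b$. Separate the convex set $\{(\Phi d,J'(a)d):d\in X\}$ from the open convex set described by (15). We obtain $(\xi,\tau)\ne0$, with $\tau\ge0$, such that
$$\langle\xi,\Phi d\rangle+\tau J'(a)d\ge\langle\xi,b\rangle+\tfrac14|\xi|+\tau N\quad\forall\,d\in X.$$
Taking $d=0$ gives $\tau N\le|\xi|$. We may therefore normalize so that $|\xi|=1$. Then $\tau\le1/N$, and the right-hand side is at least $-1$.

Write $\xi=(\lambda_N,\xi')$ with $\xi'=(\xi_1,\xi_2)$. Along $a$, define $\psi_N$ by
$$\dot\psi_N=-\psi_NA+\mathbf 1_G\,\tau\,\partial_y\ell_t,\qquad-\psi_N(t_2)=\lambda_N\varphi_{x_2}(p^*)+\xi_2.$$
For $d=(v,y_1,s,\alpha,\beta)\in X$, integration by parts turns the separation inequality into
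$$
\begin{aligned}
\lambda_Ns&+\langle\lambda_N\varphi_{x_1}(p^*)+\xi_1-\psi_N(t_1),y_1\rangle-\sum\beta_j\langle\xi',p_j-p^*\rangle\\
&+\int_G\langle\tau q-\psi_NB,v\rangle\,dt-\sum\alpha_j\int_T\langle\psi_N,f_j-\dot x^*\rangle\,dt\ \ge\ -1.
\end{aligned}
$$
Vary one component of $d$ at a time. It follows that, for $j\le N$, each of the quantities
$$
\begin{gathered}
-\lambda_N,\qquad|\lambda_N\varphi_{x_1}(p^*)+\xi_1-\psi_N(t_1)|,\qquad\langle\xi',p_j-p^*\rangle,\\
\int_G|\tau q-\psi_NB|\,dt,\qquad\int_T\langle\psi_N,f_j-\dot x^*\rangle\,dt
\end{gathered}\tag{17}
$$
is at most $1/N$.

Put $\Delta_N(t)=\overline{|\tau(q'-2w)-\psi_NB|}$ on $G$, and $\Delta_N=0$ elsewhere. By (14), (17) and $\tau\le1/N$, we have $\Delta_N\to0$ in $L^1$. By (12) and (13), on $G$,
$$\dot\psi_N+\psi_NA=\overline{\tau\nu R_x},\qquad\Delta_N=\overline{|\tau\nu R_u-\psi_NB|}.$$
Since $|\nu R_x|\le L|\nu R_u|$, we get $|\dot\psi_N|\le L_1|\psi_N|+L\Delta_N$ a.e. on $T$.

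By Gronwall's inequality and the Dunford–Pettis theorem, we can pass to a subsequence along which $\psi_N\to\psi$ uniformly, $\dot\psi_N\to\dot\psi$ weakly in $L^1$, $\Delta_N\to0$ a.e., and $\xi$ converges to a unit vector with first component $\lambda$. In the limit, (17) gives $\lambda\ge0$, (4) and (10).

It remains to construct $\eta$. Let
$$\mathcal N(t)=\{\nu\in N_C(R(t)):\ \nu R_u(t)=\psi(t)B(t)\}.$$
By weak regularity this set is compact, and its elements have norm at most $|\psi(t)B(t)|/\varepsilon_0$.

Fix $t$ with $\delta(t)>0$ and $\Delta_N(t)\to0$. Then $t\in G$ for all large $N$. By Chebyshev's inequality,
$$|\tau\nu R_u-\psi_NB|\le\sqrt{\Delta_N(t)}$$
outside a set of points $(z,q')$ of probability at most $\sqrt{\Delta_N(t)}$. The vectors $\tau\nu$ that satisfy this bound are uniformly bounded, because $\operatorname{sur}\ge\varepsilon$. They are normals to $C$ at points tending to $R(t)$, so all their limit points lie in $\mathcal N(t)$. In particular, $\mathcal N(t)\ne\emptyset$.

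The exceptional set contributes at most $L\big(|\psi_NB|\sqrt{\Delta_N}+\Delta_N\big)$ to the average $\overline{\tau\nu R_x}$. Consequently,
$$\operatorname{dist}\big(\dot\psi_N(t)+\psi_N(t)A(t),\ (\operatorname{conv}\mathcal N(t))R_x(t)\big)\to0.$$
By Mazur's lemma, $\dot\psi+\psi A\in(\operatorname{conv}\mathcal N(t))R_x(t)$ a.e. Choose a measurable $\eta(t)\in\operatorname{conv}\mathcal N(t)$ that realizes this inclusion. It satisfies (2), (3), (6), (7) and the bound stated in the theorem.

Finally, if $\lambda=0$, then $(\psi(t_1),-\psi(t_2))$ is a unit vector. Since $|\dot\psi|\le L_1|\psi|$, the function $\psi$ vanishes nowhere. This proves (8). ∎

## 4. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Suppose that (9) holds, and take a process in $\mathcal P(\omega,\delta)$ with convex $K$. Condition A) holds with $\rho=\infty$. Choose $s_k\downarrow0$ with $\omega(s_k)\mu(s_k)/s_k\to0$, and put $r_k=s_k/(3L)$. Lemma 1(b) and Definition 3 give
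$$\frac{D(t,r_k)}{r_k}\le L+3Lc\,\frac{\omega(s_k)}{s_k}\,\mathbf 1_{\{\delta<s_k\}}(t).$$
The last term tends to zero in $L^1$. So Condition B) holds, and Theorem 1 gives (2)–(8).

Conversely, suppose that $\omega(r)\mu(r)\ge c_0r$ for $0<r\le r_1$, where $c_0>0$ and $r_1<1$. Since $\mu(r)\to0$, we have $\omega(r)/r\to\infty$. The function
$$\tilde\omega(r)=\frac1r\int_0^r\omega$$
is a modulus and satisfies $\omega/2\le\tilde\omega\le\omega$. It has a continuous positive derivative on $(0,\infty)$, and $\tilde\omega'(0+)=\infty$. Hence its inverse on $[0,\tilde\omega(1)]$ extends to a function $g\in C^1(\mathbb R)$. Consider the problem
$$-x(t_1)+\frac4{c_0}\int_Tu\,dt\to\min,\qquad\dot x=0,\qquad x(t_1)\le r_1,$$
$$0\le u\le\tilde\omega(1),\qquad x\le\delta(t)+g(u).$$

For $|x|<1$ we have $U(x,t)=[\tilde\omega((x-\delta(t))_+),\,\tilde\omega(1)]$, which satisfies the estimate in Definition 3. For $x<\delta(t)$ the last constraint is inactive and $\operatorname{sur}\ge1$. So $\delta$ is a regularity radius of the zero process.

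If $x\equiv r\in(0,r_1]$, then
$$\int_Tu\,dt\ge\tilde\omega(r/2)\,\mu(r/2)\ge c_0r/4.$$
Thus every admissible process has nonnegative cost, and the zero process is optimal. As in Example 1, conditions (2)–(4) force $\psi\equiv0$ and $\lambda=0$. ∎

**Proof of Theorem 3.** For $w\in\mathbb R^2$, let $\Gamma(w)$ be the unit circle with an open arc removed. The arc is centred at $w/|w|$ and has half-length $\min\{(|w|-\frac12)_+,\frac12\}$. It is nonempty only when $|w|>\frac12$, and there its centre is a Lipschitz function of $w$. Hence $\Gamma$ is Lipschitz in the Hausdorff metric. Also
$$\zeta\notin\Gamma(\zeta)\quad\text{for }|\zeta|=1.\tag{18}$$

For $j\ge1$, choose $\chi_j:\mathbb R\to[0,1]$ with Lipschitz constant $O(2^j)$, equal to $1$ on $[2^{-j-1},2^{-j}]$ and to $0$ outside $I_j=(\frac38 2^{-j},\frac32 2^{-j})$. Intervals $I_j$ with indices of the same parity are disjoint. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac14,\infty)$.

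Since $\operatorname{ess\,inf}\delta=0$, the numbers $m_j=\int_T\chi(2^j\delta(t))\,dt$ are positive. Since $\omega(r)/r\to\infty$, we can choose $a_j>0$ so small that
$$a_j\le4^{-j},\qquad\omega(a_j)\le4^{-j},\qquad\frac{a_j}{m_j\omega(a_j)}\le\frac1j.$$

The state is $(s,z,w)$, where $s\in\mathbb R$, $z=(z^0,z^1)$, $w=(w^0,w^1)$ and $z^i,w^i\in\mathbb R^2$. Let $P$ be the projection onto the closed unit disc. For $i=0,1$, put
$$g^i(s,z,c)=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\chi_j(s)\,\chi(2^jc)\,\omega(a_j)\,P(z^i/a_j).$$
Define also
$$Z^i(s,w)=\chi_j(s)\,a_j\,\Gamma\Big(\frac{w^i}{m_j\omega(a_j)}\Big)\quad\text{if }s\in I_j,\ j\equiv i\ (\mathrm{mod}\ 2),$$
and $Z^i(s,w)=\{0\}$ for all other $s$. Consider the problem
$$-s(t_1)\to\min,\qquad\dot s=0,\quad\dot z=0,\quad\dot w=u,\qquad u=g(s,z,\delta(t)),$$
$$w(t_1)=0,\qquad s(t_1)\le\tfrac12,\qquad z^i(t_2)\in Z^i(s(t_2),w(t_2)),\quad i=0,1.$$
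Here $R=(s,z,\delta(t),u)$, and $C$ is the graph of the continuous map $g=(g^0,g^1)$.

*The zero process is optimal.* Suppose that an admissible process has $s\in(0,\frac12]$. Choose $j$ with $\chi_j(s)=1$, and let $i$ have the parity of $j$. The terminal constraint shows that $\zeta=z^i/a_j$ is a unit vector. The dynamics then give $w^i(t_2)=m_j\omega(a_j)\zeta$. So $\zeta\in\Gamma(\zeta)$, contrary to (18).

*It belongs to $\mathcal P(\omega,\delta)$.* The map $g$ is Lipschitz in $s$, uniformly in $z$ and $c$. By concavity,
$$\omega(a_j)\min\{2,|z-z'|/a_j\}\le2\omega(|z-z'|),$$
which gives the required estimate in $z$. Moreover, $g=0$ on the open set $\{s<\frac32c\}$. So for $|s|<\delta(t)$ the set $C$ coincides, near each feasible value of $R$, with the subspace $\{u=0\}$. There $\operatorname{sur}=1$.

*There are no multipliers.* By the last observation, (2) and (3) make $\psi$ constant. The left endpoint gives $\psi_s=-\lambda$ and $\psi_z=0$.

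On the strip $s\in I_j$, the Lipschitz constant of $Z^i$ is $O(2^ja_j+1/j)$. Hence the Lipschitz constant of $Z^0\times Z^1$ on $\{|s|<s_0\}$ tends to zero with $s_0$. A Fréchet normal to the graph of an $l$-Lipschitz map has its argument component bounded by $l$ times its value component. So every limiting normal to the terminal set at the origin has zero $s$- and $w$-components. The right endpoint therefore gives $\psi_s=0$ and $\psi_w=0$. Thus $\lambda=0$ and $\psi\equiv0$, contradicting (8). ∎

## 5. Concluding remarks

1. All comparisons with [1] refer to the wording of its short version. Example 1 concerns the almost-everywhere form of regularity used there. It does not bear on the earlier paper [2], whose regularity assumption is stronger.

2. If $\operatorname{ess\,inf}\delta>0$, Conditions A) and B) follow from Lemma 1. For convex $K$, Theorem 1 then gives the conclusion of [1, Theorem 2] without Condition P). This uniform case is not the new part. It lies within the nonsmooth theory of Clarke [6] and Clarke and de Pinho [7], which allows any closed $K$; see also Li and Ye [8]. The maximum condition over all regular velocities goes back to Ioffe [9].

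3. The results in [6, 7, 8] need a bounded-slope or pseudo-Lipschitz estimate throughout a tube of fixed radius in $x$. Consider the constraints $0\le u\le1$, $x\le|t|^\beta+|u|^{1/\alpha}$ on $[-1,1]$ along the zero process, with $0<\alpha<1$ and $\beta>0$. Every tube contains points where that estimate fails, for a set of times of positive measure. Nevertheless, Theorem 2 gives the maximum principle for convex $K$ whenever $\alpha+1/\beta>1$. Sussmann's principles [10] also avoid Lipschitz continuity, but they use a reference vector field that is differentiable, in a generalized sense, along the optimal arc. Theorem 1 assumes no such field and needs only one sequence of scales.

4. For irregular constraints, the Dubovitskii–Milyutin theory allows a singular measure in the adjoint equation; see [11], and [12] for recent work. In Example 1 the adjoint must jump at $t=0$. Theorem 2 identifies the classes in which no such correction is ever needed. A different route, through a sequential constraint qualification for the weak maximum principle, is taken in [13].

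5. Smoothing the data and then applying a fixed-point theorem is an idea of Warga [14]. Lemma 2 is a standard argument in the theory of decomposable sets [5]. The obstruction behind Theorem 3 is due to Bressan [15], and Sussmann [16] used it to refute a transversality condition for non-Lipschitz dynamics. The circle with a moving gap is adapted from a classical example of a map without continuous selections [17]. Theorem 3 shows that this obstruction occurs for every non-Lipschitz modulus and every regularity radius with zero essential infimum.

6. Condition (9) is necessary and sufficient for the class $\mathcal P(\omega,\delta)$ as a whole. An individual process may satisfy the maximum principle when (9) fails. Problems with free time are not treated here.
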